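# The Price of Twofold Uniformity for Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well $N$ independent random Fourier features approximate the unit ball of $W^{s,p}(\Omega)$, $2\le p<\infty$, on a bounded Lipschitz domain in $\mathbb R^d$. The error is measured in $W^{t,q}(\Omega)$, where $q>p$ and $t$ is an integer with $s-t>d/p$. Put $\kappa=1/p-1/q$. First, let the frequency density be comparable to $\sigma^{-d}(1+|w|/\sigma)^{-\beta}$, with $\sigma$ a small multiple of $N^{1/d}$ and $d<\beta<p(s-t)$. With high probability, every target then has one approximant with error $O(N^{-(s-t)/d}(\log N)^{\kappa}(\log\log N)^{5\kappa})$ in all these norms. This improves on the worst-case error of every linear reconstruction by $N^{\kappa-o(1)}$. For a target fixed in advance, the logarithms disappear. Second, the factor $(\log N)^\kappa$ is necessary for the whole ball. This lower bound holds for every density below such an envelope, at every scale $\sigma$, with no restriction on the coefficients. Uniform laws on cubes of any size cannot improve on the linear rate. Finally, the regularity-adapted sample of Ming and Yu attains their $H^t$ rate in $W^{t,\infty}$ if its tail exponent is below $2(s-t)$, and misses that rate by a power of $N$ if the exponent is above $2(s-t)$.

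## 1. Introduction

The random feature method (RFM) draws the frequencies of a trial space at random and computes only the outer coefficients [3, 4]. One would like a single sample to serve all targets, and a single approximant to be accurate in all norms that a stability estimate may require. Ming and Yu [1] proved estimates with both properties and called the combination *twofold uniformity*.

For Gevrey and smoother targets, their estimates cover every norm $W^{t,q}$. For Sobolev targets, they obtain the rate $(N/\log N)^{-(s-t)/d}$ when the target and the error have the same integrability exponent. Two samplers give this rate. One is built on a polynomially decaying reference measure, and the other on a growing frequency window.

We ask how far the Sobolev result extends to $q>p$, for instance to $H^s$ targets in the maximum norm. In this range there are two different benchmarks. Linear methods, including the ridge reconstruction of [1], lose the factor $N^{1/p-1/q}$. By Kashin's theorem [8], the best $N$-dimensional spaces lose nothing. We determine where random Fourier spaces lie between the two.

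### 1.1. Our contributions

Write $\varrho=(s-t)/d$ and $\kappa=(1/p-1/q)_+$, and assume $2\le p<\infty$ and $s-t>d/p$. We call a frequency density *matched* if it is comparable to $\sigma^{-d}(1+|w|/\sigma)^{-\beta}$, where $\beta>d$ and $\sigma$ is a sufficiently small fixed multiple of $N^{1/d}$.

1. *Simultaneous approximation at the Kolmogorov exponent.* For a matched density with $\beta<p(s-t)$, one sample and one approximant per target give the rate $N^{-\varrho}$ in all $W^{t,q}$, up to the factor $(\log N)^\kappa(\log\log N)^{5\kappa}$ (Theorem 2.1). For a fixed target this factor is absent, even when $q=\infty$ (Theorem 2.2).

2. *A lower bound with the same power of the logarithm.* For every density below such an envelope, at any scale, the worst-case error is at least $cN^{-\varrho}(\log N)^\kappa$ with high probability (Theorem 3.1). The coefficients may be arbitrarily large.

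3. *A threshold for the frequency tail.* For matched densities, the Kolmogorov exponent is attained in $W^{t,\infty}$ exactly when $\beta\le p(s-t)$. We also find the exponent for larger $\beta$. Uniform laws on cubes never beat the linear rate (Corollary 3.2). Section 4 applies these results to the samplers of [1].

**Table 1.** Error in $W^{t,q}$ for targets in the unit ball of $W^{s,p}$. The last two rows assume $\beta<p(s-t)$.

| Setting | Error | Source |
|---|---|---|
| Best space of dimension $N$ | $\asymp N^{-\varrho}$ | [8, 9] |
| Best linear method of rank $N$ | $\asymp N^{-\varrho+\kappa}$ | [9] |
| Uniform law on any centered cube | $\gtrsim N^{-\varrho+\kappa}$ | Corollary 3.2 |
| Matched density, one target | $\lesssim N^{-\varrho}$ | Theorem 2.2 |
| Matched density, all targets | $N^{-\varrho}(\log N)^{\kappa+o(1)}$ | Theorems 2.1, 3.1 |

### 1.2. Related work

**Random feature approximation.** The analysis in [1] builds on leverage-score sampling [5], and [2] treats one dimension. Fu and Wang [6] prove $H^s\to H^t$ rates for sigmoidal features. Chen, Luo and Peng [7] prove upper and lower bounds for general features in Hilbert norms. Their lower bounds depend only on the dimension of the trial space. Sobolev embedding turns the Sobolev rates in these papers into at best the exponent $\varrho-\kappa$.

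**Widths and subsets of characters.** Approximation of periodic Sobolev classes by well-chosen harmonics goes back to Ismagilov [10] and Maiorov [11], and we use their practice of distributing the dimension over frequency blocks.

The closest precursor of our upper bound is the theorem of Guédon, Mendelson, Pajor and Tomczak-Jaegermann [13], which extends work of Bourgain and Talagrand [12]. It compares the $L^1$ and $L^2$ norms on a random part of a bounded orthonormal system. By duality, it gives the periodic counterpart of Theorem 2.1 for $p=2$ and the single norm $L^\infty$. We use their empirical-process estimate. Our truncation scheme is a multiscale version of the algorithm of Lyubarskii and Vershynin [14]. The gain from randomization for a fixed target is known for linear Monte Carlo methods [15].

**Lower bounds from gaps.** Bourgain observed that a factor $\sqrt{\log n}$ is necessary in the $L^1$–$L^2$ comparison; see the appendix of [13] for the Walsh system. Bass and Gröchenig [16] used gaps in random sets to rule out stable sampling.

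For integer frequencies on a torus, a gap immediately yields a function orthogonal to the trial space. This fails for real frequencies on a domain, because large coefficients allow the features to reproduce frequencies that were never sampled. The main work in our lower bound is to construct an exact annihilator of the whole sample despite this effect.

Sections 2 and 3 state the upper and lower bounds, Section 4 gives the applications, and Section 5 concludes. The proofs are in the appendices.

### 1.3. Notation

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $2\le p<\infty$, and $t$ is an integer with $0\le t<s$. The coordinates of $w$ are $w^{(i)}$, and $|w|$ is the maximum norm. We put
$$Q_S=[-S,S]^d,\qquad e_w(x)=e^{iw\cdot x},\qquad \widehat f(w)=\int f\,\overline{e_w}.$$
The *spectrum* of $f$ is the support of $\widehat f$.

Fix a smooth function $0\le\psi\le1$ that is supported in $Q_2$ and equals $1$ near $Q_1$. Let $\Psi_S$ be the Fourier multiplier with symbol $\psi(\cdot/S)$, and let $\mathcal K_S$ be its kernel.

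Implicit constants may depend on $\Omega$, the exponents, and the constants in the density bounds. They never depend on $N$, the frequency scales, the sample or the target.

## 2. Uniform approximation by heavy-tailed random Fourier features

### 2.1. The trial space

Let $w_1,\dots,w_N$ be independent with Lebesgue density $\mu$, which may depend on $N$. Set
$$V_N=\operatorname{span}\{e_{\pm w_j}:1\le j\le N\},\qquad 
\mathcal E_N(t,q)=\sup_{\|u\|_{W^{s,p}(\Omega)}\le1}\ \inf_{v\in V_N}\|u-v\|_{W^{t,q}(\Omega)}.$$
This is the complexification of the cosine–sine space of [1], and real targets are handled by taking real parts. The space also contains the shifted cosines $\cos(w_j\cdot x+b_j)$, so our lower bounds apply to them as well.

### 2.2. Main estimates and their interpretation

The upper bounds need only a lower envelope for the density:
$$N\mu(w)\ge C_0\,(1+|w|/K)^{-\beta}\qquad\text{for almost every } w. \tag{2.1}$$
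Here $C_0=C_0(d,\Omega,\beta)$ is a sufficiently large constant. A matched density satisfies (2.1) with $K\asymp N^{1/d}$.

**Theorem 2.1 (All targets, all norms).** *Let $d<\beta<ps$, and let (2.1) hold with a sufficiently large integer $K$. With probability at least $1-K^{-d}$, every $u$ in the unit ball of $W^{s,p}(\Omega)$ has an approximant $u_N=\sum_j\alpha_je_{w_j}$ such that $\sum_j|\alpha_j|\le N^C$ and*
$$\|u-u_N\|_{W^{t,q}(\Omega)}\le C\,K^{-(s-t)}\bigl(\log K\,(\log\log K)^5\bigr)^{\kappa}$$
*for all integers $0\le t<s-\beta/p$ and all $1\le q\le\infty$. Neither $u_N$ nor $C$ depends on $t$ or $q$.*

**Theorem 2.2 (One target, all norms).** *Under the same assumptions, fix $u$ in the unit ball of $W^{s,p}(\Omega)$ and $0<\delta<1$. With probability at least $1-\delta-K^{-d}$, there is $u_N\in V_N$ such that*
$$\|u-u_N\|_{W^{t,\infty}(\Omega)}\le C\delta^{-1}K^{-(s-t)}\qquad\text{for all integers }0\le t<s-\beta/p .$$

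Both proofs are in Appendix B.

*Remark.* Frequencies up to order $K$ are sampled densely enough to be reproduced almost exactly. The sparse higher frequencies remove the peaks of the residual and spread them over the domain. Which peaks are removed depends on $u$, so the map $u\mapsto u_N$ is nonlinear. By the second row of Table 1, this is unavoidable in Theorem 2.1.

## 3. Lower bounds for random Fourier spaces

### 3.1. The logarithm is necessary

We now assume an upper envelope:
$$\mu(w)\le A\,\sigma^{-d}(1+|w|/\sigma)^{-\beta},\qquad \beta>d. \tag{3.1}$$
The constants $A$ and $\beta$ are fixed, while $\sigma>0$ may depend on $N$ in any way. This covers centered Gaussian and Student laws, and uniform laws on centered cubes or balls, at every scale.

**Theorem 3.1.** *Let $p\le q\le\infty$ and assume (3.1). For sufficiently large $N$, each of the following holds with probability at least $1-1/N$.*

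1. $\mathcal E_N(t,q)\gtrsim N^{-\varrho}(\log N)^{\kappa}$.
2. $\mathcal E_N(t,q)\gtrsim S_*^{-d(\varrho-\kappa)}$, *where* $S_*=\max\{N^{1/d},\sigma,|w_1|,\dots,|w_N|\}$.
3. *If $\sigma\ge C_*N^{1/d}$ for a sufficiently large $C_*=C_*(A,d,\Omega)$, then $\mathcal E_N(t,q)\gtrsim_\epsilon N^{-\epsilon}$ for any fixed $\epsilon>0$.*

The proof is in Appendix C. For a matched density with $\beta<p(s-t)$ and $q\ge p$, Theorems 2.1 and 3.1 give
$$N^{-\varrho}(\log N)^{\kappa}\ \lesssim\ \mathcal E_N(t,q)\ \lesssim\ N^{-\varrho}(\log N)^{\kappa}(\log\log N)^{5\kappa} \tag{3.2}$$
with probability $1-O(1/N)$. Uniformity over targets therefore costs nothing when $q=p$, and uniformity over norms costs nothing for one target. Requiring both costs $(\log N)^{\kappa+o(1)}$.

### 3.2. Frequency windows and the tail threshold

**Corollary 3.2.** *Let $s-t>d/p$ and let $N$ be sufficiently large.*

1. *If $\mu$ is uniform on $Q_\sigma$ for any $\sigma>0$, and $p\le q\le\infty$, then $\mathcal E_N(t,q)\gtrsim N^{-\varrho+\kappa}$ with probability at least $1-1/N$.*
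2. *If $\mu$ is matched, then with probability $1-O(1/\log N)$ the error $\mathcal E_N(t,\infty)$ equals $N^{-\zeta}$ up to powers of $\log N$, where*
$$\zeta=\min\Bigl\{\varrho,\ \Bigl(\varrho-\frac1p\Bigr)\frac{\beta}{\beta-d}\Bigr\}.$$
*In particular, $\zeta=\varrho$ if and only if $\beta\le p(s-t)$.*

For arbitrary frequencies in a window, we obtain the same obstruction under a mild bound on the coefficients.

**Proposition 3.3.** *Let $p\le q\le\infty$ and let $S$ be sufficiently large. There is $u$ in the unit ball of $W^{s,p}(\Omega)$ such that*
$$\|u-v\|_{W^{t,q}(\Omega)}\gtrsim S^{-d(\varrho-\kappa)}$$
*for every finite sum $v=\sum_j\alpha_je_{w_j}$ with $w_j\in Q_S$ and $\sum_j|\alpha_j|\le e^{\sqrt S}$.*

The proofs are in Appendix D.

## 4. Consequences for leverage-score sampling and RFM discretizations

### 4.1. Regularity-adapted sampling

Theorem 3.2(1) of [1] uses the reference measure $d\tau\asymp(1+|w|^2)^{-\bar s}dw$ and the regression norm $H^\nu(\Omega)$, where $\nu\ge0$ and $\nu+d/2<s\le\bar s$. The penalty is $\lambda=c_1M^{-2(\bar s-\nu)/d}$. From $N\ge3M\log(14M/\delta)$ leverage-score samples, that theorem obtains the $H^t$ error $M^{-\varrho}$ for its admissible orders $t$. We consider its complex feature representation.

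**Theorem 4.1.** *Let $p=2$ and let $M$ be sufficiently large. The leverage-score law has density*
$$\mu(w)\asymp M^{-1}\bigl(1+|w|/M^{1/d}\bigr)^{-\beta},\qquad\beta=2(\bar s-\nu). \tag{4.1}$$

1. *If $N\ge3M\log M$, then with probability $1-O(1/M)$ every $u$ in the unit ball of $H^s(\Omega)$ has one approximant in $V_N$ with $W^{t,q}$ error $O(M^{-(s-t)/d})$ for all $1\le q\le\infty$ and all integers $0\le t<s-(\bar s-\nu)$.*
2. *If $M\asymp N/\log N$ and $d/2<s-t<\bar s-\nu$, then there is $\epsilon>0$ such that $\mathcal E_N(t,\infty)\ge M^{-\varrho+\epsilon}$ with probability $1-O(1/\log N)$.*

The proof is in Appendix D. Part (1) keeps the sample of [1] and changes only the coefficients.

The growing-window sampler of [1, Theorem 3.4] has all its frequencies in a cube of side $O(N^{1/d})$. By Proposition 3.3, it cannot improve on $N^{-\varrho+\kappa}$ with coefficients of total size at most $\exp(N^{1/(2d)})$. Within that coefficient range, and in the regime of part (1), the two samplers of [1] differ by $N^{1/2-o(1)}$ or more in $W^{t,\infty}$.

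### 4.2. Strong-form RFM

Consider a uniquely solvable Dirichlet problem $Lu=f$, $u|_{\partial\Omega}=g$. Assume that $L$ is a uniformly elliptic second-order operator with smooth real coefficients and that $\partial\Omega$ is smooth. For $p\le q<\infty$, minimize the convex functional
$$\|Lv-f\|_{L^q(\Omega)}+\|v-g\|_{W^{2-1/q,q}(\partial\Omega)}$$
over $v\in V_N$. By the estimates of [20], this functional is comparable to $\|v-u\|_{W^{2,q}(\Omega)}$. The worst-case $W^{2,q}$ error of the minimizer, over solutions in the unit ball of $W^{s,p}(\Omega)$, is therefore comparable to $\mathcal E_N(2,q)$. For a matched density with $\beta<p(s-2)$, it obeys both bounds in (3.2).

## 5. Conclusion

With sufficiently heavy frequency tails, the twofold uniformity of [1] extends to all integrability exponents at the Kolmogorov exponent. The extension requires a nonlinear reconstruction and costs $(\log N)^{\kappa+o(1)}$.

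We do not know whether the iterated logarithm in (3.2) can be removed. We also do not know whether Theorem 3.1(1) holds for all frequency laws, including singular ones.

## Appendix A. Technical lemmas on polynomials at random points

Let $Q$ be a cube, and let $\mathcal P_m$ be the real polynomials of total degree at most $m$. The Remez inequality of [17] states that
$$\sup_Q|P|\le(4d|Q|/|E|)^m\sup_E|P|$$
for $P\in\mathcal P_m$ and every $E\subset Q$ of positive measure. The next proof combines it with a sample-compression count, as in [18].

**Lemma A.1.** *Let $v=\dim\mathcal P_m$, $M\ge2v$ and $0<\epsilon\le1$. Let $Y$ consist of $M$ independent uniform points of $Q$. With probability at least $1-(9\epsilon)^{M/2}$, $Y$ contains a set $Y'$ of $v$ points, unisolvent for $\mathcal P_m$, whose Lagrange polynomials satisfy $\sup_Q|L_y|\le(4d/\epsilon)^m$.*

*Proof.* Almost surely any $v$ of the points are unisolvent. The set $\{P\in\mathcal P_m:\max_Y|P|\le1\}$ is then a bounded polytope, and $\sup_Q|P|$ attains its maximum at a vertex. Each vertex interpolates signs at $v$ of the points. There are $\binom Mv2^v\le3^M$ choices of indices and signs.

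Fix one choice and condition on those $v$ points. If the interpolant has $\sup_Q|P|>(4d/\epsilon)^m$, then $\{|P|\le1\}$ has relative measure less than $\epsilon$. The other points all lie in this set with probability at most $\epsilon^{M/2}$. Hence, with the stated probability,
$$\sup_Q|P|\le(4d/\epsilon)^m\max_Y|P|\qquad(P\in\mathcal P_m).$$
Choose $Y'$ to maximize the modulus of the Vandermonde determinant. Cramer's rule gives $|L_y|\le1$ on $Y$. ∎

Call a finite set $Y\subset Q$ *$m$-interpolating in $Q$* if each $y\in Y$ has a polynomial $\ell_y$ of degree at most $m$ with
$$\ell_y(y)=1,\qquad \ell_y=0\ \text{ on }Y\setminus\{y\},\qquad \sup_Q|\ell_y|\le e^m.$$
This property passes to subsets and to larger $m$. If $Q=z+Q_S$, Chebyshev's growth bound on lines through $z$ gives
$$|\ell_y(w)|\le e^m\max\{1,2|w-z|/S\}^m\qquad(w\in\mathbb R^d). \tag{A.1}$$

**Lemma A.2.** *There is $C_1=C_1(d)$ such that $M\ge2$ independent uniform points of $Q$ are $C_1M^{1/d}$-interpolating with probability at least $1-2\exp(-M^{1/(2d)})$.*

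*Proof.* Scale $Q$ to have side $1$, and put $\varsigma=M^{1/(2d)}$. With probability at least $1-e^{-\varsigma}$, all pairwise distances are at least $\Delta=M^{-2}e^{-\varsigma}$.

For $2\le k\le M$, let $m_k$ be the largest integer with $v_k:=\dim\mathcal P_{m_k}\le k/2$. Then $v_k\ge k/(2d+2)$ and $m_k\le\min\{k,dk^{1/d}\}$. Apply Lemma A.1 to every subset of size $k$, with
$$\epsilon_k=\frac19\Bigl(\frac{k}{e^2M}\Bigr)^2e^{-2\varsigma/k}.$$
The total failure probability is at most $\sum_k(eM/k)^k(9\epsilon_k)^{k/2}\le e^{-\varsigma}$. Outside these events, every subset $Y$ of size $k$ contains a set $Y'$ of $v_k$ points whose Lagrange polynomials are bounded by $B_k=(CM/k)^{2m_k}e^{2\varsigma}$. For $k=1$, take $Y'=Y$, $L_y=1$ and $m_1=0$.

Fix a sample point $y_0\notin Y$. The polynomial
$$P_Y(w)=1-\sum_{y\in Y'}L_y(w)\,\frac{(w-y_0)\cdot(y-y_0)}{(y-y_0)\cdot(y-y_0)}$$
equals $1$ at $y_0$ and vanishes on $Y'$. Its degree is at most $m_k+1$, and it is bounded on $Q$ by $1+\sqrt d\,MB_k/\Delta$.

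Start with all points other than $y_0$, remove $Y'$, and repeat. The successive sizes satisfy $k_i\le(1-\frac1{2d+2})^iM$, so there are $O(\log M)$ steps. Let $\ell_{y_0}$ be the product of the resulting polynomials $P_Y$. Its degree and the logarithm of its supremum are both at most
$$C\sum_i\bigl(k_i^{1/d}\log(eM/k_i)+\varsigma+\log M\bigr)\lesssim M^{1/d}.$$
The last step uses $k^{1/d}\log(eM/k)\lesssim M^{1/d}(k/M)^{1/(2d)}$. ∎

We also use Poissonization. Extend the sample to an infinite independent sequence and stop it at independent Poisson times. Except with probability $2e^{-cN}$, the sample then contains a Poisson process of intensity $N\mu/2$ and is contained in one of intensity $2N\mu$.

## Appendix B. Proofs of the upper bounds

### B.1. Splitting the sample

Put $S_j=4^jK$ and $\theta_j=4^{-j\beta}$ for $j\ge0$. Then
$$\sum_{j\ge0}\theta_j1_{Q_{2S_j}}(w)\le C_\beta(1+|w|/K)^{-\beta}.$$
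By (2.1), the Poisson process of intensity $N\mu/2$ contains disjoint independent Poisson processes $\Pi_j$ on $Q_{2S_j}$ with constant intensities $\iota\theta_j$. Here $\iota=C_0/(2C_\beta)\ge2$. Integrating (2.1) gives $N\gtrsim K^d$, so the Poissonization error is negligible.

For $j\ge1$, divide $Q_{2S_j}$ into unit cells. Each cell meets $\Pi_j$ with probability at least $1-e^{-2\theta_j}\ge\theta_j$. After further thinning, cell $c$ contributes one uniform point $w_c$ if $\delta_c=1$, and no point otherwise. The $\delta_c$ are Bernoulli variables of mean $\theta_j$, and all these variables are independent.

### B.2. Low frequencies

**Lemma B.1.** *If $\iota$ is large in terms of $d$ and $\Omega$, then with probability $1-O(K^{-2d})$ the following holds. Every $F$ with spectrum in $Q_K$ and $\|\widehat F\|_1\lesssim K^d$ has an approximant $v=\sum_{y\in\Pi_0}\alpha_ye_y$ with*
$$\sum_y|\alpha_y|\le K^C,\qquad \|F-v\|_{W^{t,\infty}(\Omega)}\lesssim K^{-s}\quad(0\le t<s).$$

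*Proof.* Let $\Omega\subset Q_R$. Cover $Q_K$ by $O(K^d)$ nonoverlapping cubes of side $L=B'\log K$ inside $Q_{2K}$. Put $m=\lceil BL\rceil$ and require $\iota\ge4(2B)^d$.

Except with probability $e^{-cL^d}$, a given cube contains at least $\iota L^d/2\ge2\dim\mathcal P_m$ points. Apply Lemma A.1 with $\epsilon=1/(9e^2)$. If $B'$ is large, then with the required probability every cube has a set $Y'$ with $\sum_{y\in Y'}|L_y|\le C_d^m$ on that cube.

Let $\xi$ lie in one of the cubes, and let $z\in\mathbb C^d$ satisfy $|z|\le R+1$. Interpolation on $Y'$ reproduces the degree-$m$ Taylor polynomial of $w\mapsto e^{i(w-\xi)\cdot z}$ at $\xi$. With $h=d(R+1)L$, this gives
$$\Bigl|1-\sum_{y\in Y'}L_y(\xi)e^{i(y-\xi)\cdot z}\Bigr|\le C_d^m\,e^{h}(eh/m)^m\le e^{-m},$$
provided $B=B(d,R)$ is large. Cauchy's estimates yield
$$\Bigl\|e_\xi-\sum_{y\in Y'}L_y(\xi)e_y\Bigr\|_{W^{t,\infty}(\Omega)}\lesssim K^te^{-m}.$$
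Integrate against $(2\pi)^{-d}\widehat F(\xi)$ and take $B'$ large in terms of $s$ and $d$. ∎

### B.3. Sampled multipliers

Fix a smooth function $0\le\chi\le1$ that equals $1$ on $\Omega$ and is supported in a cube $D$ with $|D|\ge1$. Write
$$\|g\|_{[\tau]}=\sup\{\|g\|_{L^2(T)}:T\subset D,\ |T|\le\tau\}.$$
For one level $j\ge1$, drop the index, put $\Psi=\Psi_S$, and define
$$\Phi h=(2\pi)^{-d}\theta^{-1}\sum_c\delta_c\,\psi(w_c/S)\,\widehat h(w_c)\,e_{w_c},\qquad h\in L^2(D).$$
Then $\mathbb E\Phi h=\Psi h$.

We use two published estimates.

* **[13, Theorem 1].** Suppose a Banach space $E$ satisfies $\|\frac{x+y}2\|^2+\lambda^{-2}\|\frac{x-y}2\|^2\le\frac12(\|x\|^2+\|y\|^2)$. Let $T_2(E^*)$ be the type 2 constant of its dual. For $X_1,\dots,X_n\in E^*$, $n\ge2$, and independent signs $\varepsilon_i$,
$$\mathbb E\sup_{\|f\|_E\le1}\Bigl|\sum_i\varepsilon_i|X_i(f)|^2\Bigr|\le C\lambda^4T_2(E^*)\sqrt{\log n}\,\max_i\|X_i\|\sup_{\|f\|_E\le1}\Bigl(\sum_i|X_i(f)|^2\Bigr)^{1/2}.$$

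* **Talagrand's inequality [19].** Let $Z$ be the supremum, over a countable class, of the modulus of a sum of independent centered terms. If each term is bounded by $b$ and each sum has variance at most $V$, then $Z\le C(\mathbb EZ+\sqrt{Vx}+bx)$ with probability at least $1-e^{-x}$.

**Lemma B.2.** *Let $0<\tau\le e^{-2}$.*

1. *For each fixed $h\in L^2(D)$,*
$$\mathbb E\|(\Psi-\Phi)h\|_{[\tau]}\lesssim\sqrt{\tau\theta^{-1}\log(1/\tau)}\,\|h\|_2,\qquad \mathbb E\|(\Psi-\Phi)h\|_{L^2(D)}\lesssim\theta^{-1/2}\|h\|_2 .$$
2. *For $0<\epsilon<1$ there is $c_\epsilon>0$ with the following property. If $\tau\log^5(1/\tau)\log S\le c_\epsilon\theta$, then with probability at least $1-S^{-2d}$, every $h\in L^2(D)$ that vanishes outside a set of measure $\tau$ satisfies*
$$\|(\Psi-\Phi)h\|_{[\tau]}\le\epsilon\|h\|_2,\qquad\|(\Psi-\Phi)h\|_{L^2(D)}\lesssim\theta^{-1/2}\|h\|_2 .$$

*Proof.* (1) Write $\Phi h=\sum_ca_ce_{w_c}$. Plancherel's identity gives $\mathbb E\sum_c|a_c|^2\lesssim\theta^{-1}\|h\|_2^2$. For $k\ge2$, symmetrization and Khintchine's inequality give
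$$\mathbb E\|(\Psi-\Phi)h\|_{L^k(D)}\lesssim\sqrt{k/\theta}\,\|h\|_2.$$
Take $k=2$ for the second bound. For the first, take $k=\log(1/\tau)$ and use $\|g\|_{[\tau]}\le\tau^{1/2-1/k}\|g\|_{L^k(D)}$.

(2) Keep $k=\log(1/\tau)$ and let $k'$ be its conjugate exponent. As in [13], let $E$ be $L^2(D)$ with the norm
$$\|f\|_E^2=\|f\|_2^2+\tau^{-1}\|f\|_{k'}^2 .$$
The space $E$ is isometric to a subspace of $L^2\oplus_2L^{k'}$, so $E^*$ is a quotient of $L^2\oplus_2L^k$. Hence $\lambda\lesssim\sqrt k$ and $T_2(E^*)\lesssim\sqrt k$.

We have $\langle\Phi f,f\rangle=\sum_c|X_c(f)|^2$, where
$$X_c(f)=\bigl((2\pi)^{-d}\theta^{-1}\delta_c\psi(w_c/S)\bigr)^{1/2}\widehat f(w_c).$$
Since $|\widehat f|\le\|f\|_1\lesssim\sqrt\tau\|f\|_E$, we have $\|X_c\|^2\le b:=C\tau/\theta$. On the unit ball of $E$, the mean $\langle\Psi f,f\rangle$ of this sum is at most $1$.

Put $Z=\sup_{\|f\|_E\le1}|\langle(\Phi-\Psi)f,f\rangle|$. Symmetrize, and apply the first cited estimate to the real and imaginary parts of the $X_c$. This gives
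$$\mathbb EZ\lesssim k^{5/2}\sqrt{b\log S}\,(1+\mathbb EZ)^{1/2}.$$
Apply Talagrand's inequality with $V=b$ and $x=2d\log S$. If $c_\epsilon$ is small, then $Z\le\epsilon/16$ with the stated probability.

If $f$ vanishes outside a set of measure $2\tau$, Hölder's inequality gives $\|f\|_E\le4\|f\|_2$. So for $|T|,|T'|\le\tau$, the self-adjoint compression of $\Phi-\Psi$ to $L^2(T\cup T')$ has norm at most $\epsilon$. This proves the first bound.

There is at most one frequency in each unit cell. Schur's test with a smooth majorant of $1_D$ therefore gives $\|\sum_ca_ce_{w_c}\|_{L^2(D)}^2\lesssim\sum_c|a_c|^2$. Consequently
$$\|\Phi h\|^2_{L^2(D)}\lesssim\theta^{-1}\langle\Phi h,h\rangle\le2\theta^{-1}\|h\|_2^2,$$
which proves the second bound. ∎

### B.4. The truncation scheme

Let $\|u\|_{W^{s,p}(\Omega)}\le1$. Extend $u$ to $U$, supported in $D$, with $\|U\|_{W^{s,p}(\mathbb R^d)}\lesssim1$. Write $U=\sum_{j\ge0}U_j$, where
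$$U_0=\Psi_{K/4}U,\qquad U_j=(\Psi_{S_j/4}-\Psi_{S_{j-1}/4})U\quad(j\ge1).$$
Lemma B.1 handles $U_0$. For $j\ge1$, the function $U_j$ has spectrum in $Q_{S_j/2}$ and satisfies $\|U_j\|_p\lesssim S_j^{-s}$.

Let $\Lambda\ge e^2$ be a parameter, and put $\tau_j=\theta_j/(j^6\Lambda)$. Starting from $R_0=0$, define
$$G_j=U_j+R_{j-1},\qquad g_j=\chi G_j,\qquad h_j=g_j1_{T_j},\qquad R_j=(\Psi_{S_j}-\Phi_j)h_j .$$
Here $T_j\subset D$ is a set of measure $\tau_j$ on which $|g_j|$ is largest, with ties broken by the first coordinate. The spectrum of $G_j$ lies in $Q_{S_j/2}$, because $2S_{j-1}=S_j/2$. Set
$$E_j=\Psi_{S_j}(g_j-h_j)+(I-\Psi_{S_j})g_j .$$
On $\Omega$ we have $G_j=g_j=\Phi_jh_j+E_j+R_j$. Summing over $j$ gives
$$\sum_{j=1}^JU_j=\sum_{j=1}^J\Phi_jh_j+\sum_{j=1}^JE_j+R_J\qquad\text{on }\Omega. \tag{B.1}$$

Put $b_j=\tau_j^{1/2-1/p}S_j^{-s}$. Then $b_j\le\Gamma b_{j+1}$ with $\Gamma=2^{2s+\beta+3}$. Define
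$$x_j=\frac{\|h_j\|_2}{b_j},\qquad y_j=\frac{\|R_j\|_{[\tau_j]}}{b_j},\qquad z_j=\frac{\theta_j^{1/2}\|R_j\|_{L^2(D)}}{b_j},$$
with all three equal to zero for $j=0$. Hölder's inequality gives $\|U_j\|_{[\tau_j]}\lesssim b_j$. Since $\tau_j$ decreases,
$$x_j\le C+\Gamma y_{j-1}. \tag{B.2}$$

**Lemma B.3.** *With $X_j=1+x_j+x_{j-1}+z_{j-1}$, for $0\le t<s$ and $1\le q\le\infty$,*
$$\|E_j\|_{W^{t,q}(\Omega)}\le CX_j\,S_j^{t-s}\theta_j^{-1/p}(j^6\Lambda)^\kappa . \tag{B.3}$$

*Proof.* It suffices to treat $q\ge p$. Put $a_j=\tau_j^{-1/p}S_j^{-s}$. The choice of $T_j$ gives
$$\|g_j-h_j\|_\infty\le\tau_j^{-1/2}\|h_j\|_2=x_ja_j.$$
Hence $|g_j-h_j|\le|U_j|+1_D\min\{|R_{j-1}|,x_ja_j\}$. The $L^p$ norm of the last term is at most
$$(x_ja_j)^{1-2/p}\|R_{j-1}\|_{L^2(D)}^{2/p}\lesssim X_ja_j(\tau_j/\theta_j)^{1/p}=X_j\theta_j^{-1/p}S_j^{-s}.$$
Interpolating between $L^p$ and $L^\infty$ gives
$$\|g_j-h_j\|_q\lesssim X_jS_j^{-s}\theta_j^{-1/p}(\theta_j/\tau_j)^\kappa .$$
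The operator $\Psi_{S_j}:L^q\to W^{t,q}$ has norm $O(S_j^t)$, so the first term of $E_j$ satisfies (B.3).

For the second term, note that $(\Psi_{S_j/4}\chi)G_j$ has spectrum in $Q_{S_j}$. Therefore
$$(I-\Psi_{S_j})g_j=(I-\Psi_{S_j})\bigl[(\chi-\Psi_{S_j/4}\chi)G_j\bigr].$$
The $W^{t,\infty}(\mathbb R^d)$ norm of $\chi-\Psi_{S_j/4}\chi$ decays faster than any power of $S_j$. The definition of $\Phi_{j-1}$ gives the crude bound $\|G_j\|_\infty\lesssim X_jS_j^{d+\beta}$, and Bernstein's inequality controls the derivatives of $G_j$. The second term is thus $O(X_jS_j^{-s})$ in $W^{t,\infty}$. ∎

### B.5. Proofs of Theorems 2.1 and 2.2

Let $t_*$ be the largest integer below $s-\beta/p$. Put
$$\gamma=s-t_*-\beta/p>0,\qquad X=\sum_{j\ge1}j^64^{-j\gamma}X_j .$$
If $X<\infty$, then $\|R_J\|_{L^2(D)}\le z_J\theta_J^{-1/p}S_J^{-s}\to0$. Only finitely many $\Phi_j$ are nonzero, since the $\Pi_j$ are disjoint parts of a finite process.

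Let $u_N$ be the approximant of $U_0$ from Lemma B.1 plus $\sum_j\Phi_jh_j$. By (B.1) and (B.3),
$$\|u-u_N\|_{W^{t,q}(\Omega)}\le CX\,K^{t-s}\Lambda^\kappa\qquad(t\le t_*,\ 1\le q\le\infty). \tag{B.4}$$
It remains to bound $X$. We use $\log(1/\tau_j)\lesssim j\log\Lambda$ and $\log S_j\lesssim j\log K$.

*Proof of Theorem 2.1.* Take $\Lambda=C\log K(\log\log K)^5$ with $C$ large. Lemma B.2(2) then applies at every level with $\epsilon=1/(2\Gamma)$, and the total failure probability is $O(K^{-2d})$. The resulting event does not depend on $u$.

On this event, $y_j\le x_j/(2\Gamma)$ and $z_j\lesssim x_j$. By (B.2), all $x_j$ are bounded, so $X\lesssim1$ and (B.4) gives the error estimate.

By Cauchy–Schwarz, the coefficients of $\Phi_jh_j$ have $\ell^1$ norm $O(\sqrt N\theta_j^{-1/2}b_j)$. These bounds sum to $O(\sqrt N)$. Together with Lemma B.1, this proves the coefficient bound. ∎

*Proof of Theorem 2.2.* Take $\Lambda$ to be a large constant. For fixed $u$, the function $h_j$ depends only on $\Phi_1,\dots,\Phi_{j-1}$, and so is independent of $\Phi_j$. Applying Lemma B.2(1) conditionally gives $\mathbb Ey_j\le\mathbb Ex_j/(2\Gamma)$ and $\mathbb Ez_j\lesssim\mathbb Ex_j$. By (B.2), $\mathbb EX\lesssim1$. Markov's inequality and (B.4) finish the proof. ∎

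## Appendix C. Proof of the lower bounds

After a translation, assume $Q_a\subset\Omega$ for some $0<a\le1$. We construct a function that is close to a wave packet and orthogonal to all of $V_N$. Densely and sparsely sampled frequencies are annihilated by separate convolution factors.

### C.1. Wave packets

Fix a smooth $\varphi\ge0$ supported in $Q_{a/6}$, with $\varphi(0)=1$ and $|\widehat\varphi(w)|\lesssim e^{-|w|^{2/3}}$. A suitable Gevrey bump has these properties.

Let $1\le r\le K/10$, and let $\xi$ lie on the first coordinate axis with $1.4K\le\xi^{(1)}\le1.6K$. Put
$$f_0=\varphi\,\mathcal K_r\,e_\xi,\qquad g_0=f_0*f_0 .$$
Then $\|f_0\|_1\lesssim1$, and $\|g_0\|_{q'}\lesssim r^{d/q}$, where $q'$ is conjugate to $q$. Also
$$\widehat f_0=(2\pi)^{-d}\,\widehat\varphi*\psi((\cdot-\xi)/r).$$
Hence $\widehat f_0\to1$ uniformly on $\xi+Q_{r/2}$ as $r\to\infty$, and
$$|\widehat f_0(w)|\lesssim e^{-c|w-\xi|^{2/3}}\qquad(|w-\xi|\ge4r). \tag{C.1}$$

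**Lemma C.1.** *Let $q\ge p$ and let $r$ be large. Suppose that $f$ is supported in $Q_a$, that $\|f-g_0\|_2\le1$, and that $\widehat f(\pm w_j)=0$ for all $j$. Then $\mathcal E_N(t,q)\gtrsim K^{t-s}r^{d\kappa}$.*

*Proof.* Take $u=r^{-d}\mathcal K_{r/4}e_\xi$. Its Fourier transform is nonnegative, is supported in $\xi+Q_{r/2}$, and has integral comparable to $1$. Bernstein's inequality gives
$$\|u\|_{W^{s,p}(\Omega)}\lesssim K^sr^{-d/p},\qquad\|\partial_1^tu\|_2\lesssim K^tr^{-d/2}.$$
Plancherel's identity gives $|\langle\partial_1^tu,g_0\rangle|\gtrsim K^t$. For large $r$, the same bound holds with $f$ in place of $g_0$.

Since $q'\le2$, we have $\|f\|_{q'}\lesssim r^{d/q}$. The space $V_N$ is invariant under $\partial_1$ and orthogonal to $f$. Therefore every $v\in V_N$ satisfies
$$K^t\lesssim|\langle\partial_1^t(u-v),f\rangle|\lesssim r^{d/q}\|u-v\|_{W^{t,q}(\Omega)} .$$
Divide by the norm of $u$. ∎

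### C.2. Annihilating the densely sampled frequencies

Define the shells $Z_0=Q_\sigma$ and $Z_i=Q_{2^i\sigma}\setminus Q_{2^{i-1}\sigma}$. The *$K$-core* is the union of the shells with $2^i\sigma\le K/10$, and it may be empty. Outside the $K$-core we have $\sigma+|w|\ge K/20$, so (3.1) gives
$$\mu(w)\le A(\sigma+|w|)^{-d}\le A(20/K)^d. \tag{C.2}$$

**Lemma C.2.** *There is $C_2\ge1$ such that, for large $N$, the following holds with probability $1-O(N^{-2})$. For every $K\ge C_2N^{1/d}$, there is a finite complex measure $\mathfrak m$ supported in $Q_{a/3}$ such that:*

* *$\widehat{\mathfrak m}(\pm w_j)=0$ for every $w_j$ in the $K$-core;*
* *$|\widehat{\mathfrak m}|\le2$ on $\mathbb R^d$;*
* *$|\widehat{\mathfrak m}-1|\le K^{-d}$ on $\Sigma_K=\{K\le|w^{(1)}|\le2K\}$.*

*Proof.* **The event.** By (3.1), with probability $1-N^{-2}$ no shell with $i>I:=C\log N$ contains a sample point.

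On $Z_i$, the Poisson process of intensity $2N\mu$ is contained in a homogeneous process on $Q_{2^i\sigma}$ with mean count $O(N2^{-i(\beta-d)})$. Except with probability $e^{-c\sqrt N}$, this process is contained in a set of
$$M_i=\lceil CN2^{-i(\beta-d)}+\sqrt N\rceil$$
independent uniform points of that cube. By Lemma A.2, with the stated probability the sample points of every shell $Z_i$, $i\le I$, are $m_i$-interpolating in $Q_{2^i\sigma}$. Here
$$m_i=\lceil C_1M_i^{1/d}\rceil,\qquad\sum_{i\le I}m_i\lesssim N^{1/d}.$$

**One shell.** Fix a shell of the $K$-core. Write $S=2^i\sigma\le K/10$ and $m=m_i$, and let $Y$ be its set of sample points. Put $n=4m+\lceil C\log K\rceil$. We use the classical maximally flat filter
$$G(w)=\sum_{k=n}^{2n}\binom{2n}k\vartheta^k(1-\vartheta)^{2n-k},\qquad \vartheta=\sin^2\frac{\pi w^{(1)}}{3K}.$$
It takes values in $[0,1]$ and is the transform of a measure supported in $Q_{5n/K}$.

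The binomial tail bound gives $G\le(4\vartheta(1-\vartheta))^n$ for $\vartheta\le1/2$, and the same bound for $1-G$ when $\vartheta\ge1/2$. Hence
$$G\le(S/2K)^n\ \text{ on }Q_S,\qquad 1-G\le(3/4)^n\ \text{ on }\Sigma_K .$$

Let $W(w)=\prod_k\sin(w^{(k)})/w^{(k)}$. This is the transform of a probability density on $Q_1$, and $|W(w)|\le\min\{1,1/|w|\}$. Define
$$H(w)=G(w)-\sum_{y\in Y}G(y)\,\ell_y(w)\,W\bigl((w-y)/K\bigr)^{m+1}.$$
Then $H=0$ on $Y$. By (A.1),
$$\bigl|\ell_y(w)\,W((w-y)/K)^m\bigr|\le(4eK/S)^m.$$
Each correction term is therefore square integrable. It is the transform of an $L^2$ function supported in $Q_{(m+1)/K}$. Since $N\le K^d$ and $n\ge m$,
$$\|H-G\|_\infty\le N2^{-n}(4e)^m\le K^{-2d}$$
if the constant in $n$ is large. So $H$ is the transform of a measure on $Q_{5n/K}$, with $|H|\le1+K^{-2d}$ everywhere and $|H-1|\le2K^{-2d}$ on $\Sigma_K$.

**All shells.** Let $\widehat{\mathfrak m}$ be the product of $H(w)H(-w)$ over the shells of the core with $i\le I$. There are $O(\log N)$ factors, which gives the three stated properties. The support has radius
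$$O\bigl((N^{1/d}+\log N\log K)/K\bigr),$$
which is at most $a/3$ when $C_2$ and $N$ are large. ∎

### C.3. Annihilating a sparse Poisson process

**Lemma C.3.** *There is $\eta=\eta(a,d)>0$ with the following property. Let $\Pi$ be a Poisson process of intensity $\eta$ on $\mathbb R^d$, let $K$ be large, and put $r^d=\log K/(8^{d+1}\eta)$. With probability at least $1-Ce^{-cK^{1/8}}$, there are a point $\xi$ as in C.1 and functions $f_\pm$ supported in $Q_{a/3}$ such that*
$$\widehat f_\pm=0\ \text{ on }\pm\Pi,\qquad\|f_\pm-f_0\|_2\lesssim e^{-cr^{2/3}}.$$

*Proof.* Put $\varepsilon=a/1200$, and define $\eta$ by $2C_1(2\eta)^{1/d}=\varepsilon$. Call a cube $z+Q_L$ *regular* if it contains at most $2\eta(2L)^d$ points of $\Pi$ and these points are $\varepsilon L$-interpolating in it. By Lemma A.2 and the Poisson tail bound, a given cube is irregular with probability at most $Ce^{-c\sqrt L}$. Deleting points preserves regularity.

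**Finding a gap.** Call $\xi\in\mathbb Z^d$ *good* if

* (i) $\Pi$ has no point in $\xi+Q_{4r}$, and
* (ii) the cube $z+Q_{\sqrt{|z-\xi|}}$ is regular for every $z\in\mathbb Z^d$ with $|z-\xi|\ge3r$.

Call $\xi$ *locally good* if (i) holds and (ii) holds for $|z-\xi|\le\sqrt K$. This event depends only on $\Pi\cap(\xi+Q_{2\sqrt K})$.

Condition (i) has probability $e^{-\eta(8r)^d}=K^{-1/8}$. Conditioning on it amounts to deleting points. Moreover,
$$\sum_{|z|\ge3r}Ce^{-c|z|^{1/4}}\le\tfrac12$$
for large $r$. So $\xi$ is locally good with probability at least $K^{-1/8}/2$.

Choose $\asymp\sqrt K$ lattice points $\xi$ on the first axis, with $1.4K\le\xi^{(1)}\le1.6K$ and mutual distances at least $5\sqrt K$. The local events at all the points $\pm\xi$ are independent. Except with probability $e^{-cK^{1/4}}$, some pair $\pm\xi$ is locally good. The remaining conditions in (ii) hold for all candidates except with probability $Ce^{-cK^{1/8}}$. Fix $\xi$ such that $\xi$ and $-\xi$ are both good.

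**Approximate Lagrange functions.** For $y\in\Pi$, let $z_y$ be a nearest lattice point, and put
$$L_y=|z_y-\xi|^{1/2},\qquad m_y=\lceil\varepsilon L_y\rceil.$$
Let $\ell_y$ be the polynomial supplied by the regular cube $z_y+Q_{L_y}$. Define
$$F_y(w)=\ell_y(w)\;W\bigl(100(w-y)/L_y\bigr)^{m_y}\;\frac{\widehat\varphi(w-y)}{\widehat\varphi(0)}.$$
Then $F_y(y)=1$. Since $100m_y/L_y\le200\varepsilon=a/6$, the function $F_y$ is the transform of a function supported in $Q_{a/3}$.

The product of the first two factors has modulus at most $e^{m_y}$ when $|w-y|\le L_y/2$. Otherwise, (A.1) bounds it by $(4e/100)^{m_y}\le e^{-2m_y}$. Every other point $y'\in\Pi$ either is a zero of $\ell_y$ or satisfies $|y'-y|\ge L_y/2$. Therefore
$$\|F_y\|_2+\|F_y\|_\infty\lesssim e^{m_y},\qquad |F_y(y')|\lesssim e^{-2m_y}e^{-|y'-y|^{2/3}}\quad(y'\ne y). \tag{C.3}$$

**Exact interpolation.** By (ii), at most $C|z-\xi|^{d/2}$ points of $\Pi$ have a given nearest lattice point $z$. Also $m_{y'}\le m_y+|y'-y|^{1/2}+2$. Thus (C.3) gives, for large $r$,
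$$\sum_{y'\ne y}e^{m_{y'}}|F_y(y')|\le CL_y^{d}\,e^{-2m_y}e^{m_y}\le\tfrac12e^{m_y}.$$
The matrix $(F_y(y'))_{y',y}$ is therefore within $1/2$ of the identity on the space with norm $\sum_ye^{m_y}|c_y|$. By (C.1) and the same point count,
$$\sum_ye^{m_y}|\widehat f_0(y)|\lesssim e^{-cr^{2/3}}.$$
A Neumann series gives coefficients $c_y$ such that
$$\sum_yc_yF_y=\widehat f_0\ \text{ on }\Pi,\qquad\sum_ye^{m_y}|c_y|\lesssim e^{-cr^{2/3}}.$$
Set $\widehat f_+=\widehat f_0-\sum_yc_yF_y$. By (C.3), the series converges uniformly and in $L^2$, and $f_+$ has the required properties.

Since $-\xi$ is good for $\Pi$, the point $\xi$ is good for $-\Pi$. The same construction applied to $-\Pi$ gives $f_-$. ∎

### C.4. Proof of Theorem 3.1

Let $\mathfrak m$ be as in Lemma C.2. On $\Sigma_K$ we use $|\widehat{\mathfrak m}-1|\le K^{-d}$ and $\|g_0\|_2\lesssim K^{d/2}$. Outside $\Sigma_K$ we have $|w-\xi|\ge0.4K\ge4r$, so (C.1) applies. Plancherel's identity gives
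$$\|\mathfrak m*g_0-g_0\|_2\lesssim K^{-d/2}. \tag{C.4}$$

(1) Take $K=CN^{1/d}$ with $C\ge C_2$ large. By (C.2), $2N\mu\le\eta$ outside the $K$-core. Up to the Poissonization error, the sample points outside the core are contained in a Poisson process $\Pi$ of intensity $\eta$.

Take $\xi$ and $f_\pm$ from Lemma C.3, and put
$$f=\mathfrak m*f_+*f_-.$$
This function is supported in $Q_a$, and its transform vanishes at every $\pm w_j$. By (C.4) and Young's inequality,
$$\|f-g_0\|_2\le2\|f_+*f_--f_0*f_0\|_2+\|\mathfrak m*g_0-g_0\|_2=o(1).$$
Lemma C.1 with $r^d\asymp\log N$ proves the claim.

(2) Take $K=\max\{C_2,20\}S_*$, which is allowed because Lemma C.2 holds for all $K$ on one event. Every sample point lies in the $K$-core. Apply Lemma C.1 with $r=K/10$, $\xi^{(1)}=1.5K$ and $f=\mathfrak m*g_0$.

(3) If $C_*$ is large, then $2N\mu\le\eta$ everywhere. Apply Lemmas C.3 and C.1 with $K=N^{\epsilon/(s-t)}$ and $f=f_+*f_-$. ∎

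## Appendix D. Proofs of the consequences

*Proof of Corollary 3.2.* (1) The uniform density satisfies (3.1) with $A=2$ and $\beta=d+1$. If $\sigma<C_*N^{1/d}$, then $S_*\asymp N^{1/d}$ and Theorem 3.1(2) applies. Otherwise use Theorem 3.1(3) with $\epsilon=\varrho-\kappa>0$.

(2) By (3.1), with probability $1-O(1/\log N)$,
$$\max_j|w_j|\le\sigma(N\log N)^{1/(\beta-d)}. \tag{D.1}$$
Parts (1) and (2) of Theorem 3.1 now give the lower bound. For $\beta<p(s-t)$, the upper bound is Theorem 2.1.

Let $\beta\ge p(s-t)$. Run the scheme of B.4 with $\Lambda$ as in the proof of Theorem 2.1. The bound $X_j\lesssim1$ proved there does not use the relation between $\beta$ and $s$.

Let $J$ be the first index with $\theta_JS_J^d\le1$. Then $J\lesssim\log K$ and $S_J\asymp K^{\beta/(\beta-d)}$. Keep only the terms $\Phi_jh_j$ with $j<J$. By (B.1), the error apart from the low frequencies is
$$\sum_{j\le J}E_j+\Psi_{S_J}h_J+\sum_{j>J}U_j .$$
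The factor $S_j^{t-s}\theta_j^{-1/p}$ in (B.3) is nondecreasing in $j$. So the first sum is at most $S_J^{t-s+d/p}(\log K)^C$ in $W^{t,\infty}(\Omega)$. Nikolskii's inequality bounds the other two terms by
$$CS_J^{t+d/2}b_J+C\sum_{j>J}S_j^{t-s+d/p}\lesssim S_J^{t-s+d/p}\asymp N^{-\zeta}.\qquad ∎$$

*Proof of Proposition 3.3.* Take $K=10S$, $r=S$ and $\xi^{(1)}=1.5K$. Normalize the target from the proof of Lemma C.1 in $W^{s,p}(\Omega)$. Then
$$|\langle\partial_1^tu,g_0\rangle|\gtrsim S^{t-s+d/p},\qquad\|g_0\|_{q'}\lesssim S^{d/q}.$$
By (C.1), $|\langle\partial_1^tv,g_0\rangle|\lesssim S^te^{\sqrt S-cS^{2/3}}$, which is negligible. Hölder's inequality gives the claim. ∎

*Proof of Theorem 4.1.* Let $\Sigma$ be the kernel integral operator of [1]. With the parameters used there, the leverage score is
$$\ell_\lambda(w)=\bigl\|(\Sigma+\lambda\Sigma^{\nu/\bar s})^{-1/2}e_w\bigr\|_{L^2(\Omega)}^2 .$$
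By [1, Appendix B.2], $\|\Sigma^{-b/(2\bar s)}g\|_2\asymp\|g\|_{H^b(\Omega)}$ for $0\le b\le\bar s$. In each eigendirection of $\Sigma$, use the identity
$$\frac{|c|^2}{x+y}=\min_{g+h=c}\Bigl(\frac{|g|^2}x+\frac{|h|^2}y\Bigr).$$
This gives
$$\ell_\lambda(w)\asymp\inf_{g+h=e_w}\bigl(\|g\|_{H^{\bar s}(\Omega)}^2+\lambda^{-1}\|h\|_{H^\nu(\Omega)}^2\bigr)\asymp\min\{(1+|w|)^{2\bar s},\ \lambda^{-1}(1+|w|)^{2\nu}\}.$$
For the upper bound in the last step, take $g=0$ or $h=0$. For the lower bound, pair $e_w=g+h$ with $\varphi e_w$ and use $\|\varphi e_w\|_{H^{-b}(\mathbb R^d)}\lesssim(1+|w|)^{-b}$. Multiplying by the density of $\tau$ and normalizing proves (4.1).

(1) For $K\ge M^{1/d}$, (4.1) gives
$$N\mu(w)\gtrsim(\log M)\,(M^{1/d}/K)^\beta\,(1+|w|/K)^{-\beta}.$$
So (2.1) holds with $K\asymp M^{1/d}(\log M)^{1/\beta}$. Theorem 2.1 bounds the error by
$$CM^{-(s-t)/d}(\log M)^{1/2-(s-t)/\beta}(\log\log M)^{5/2}.$$
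This is $O(M^{-(s-t)/d})$, because $s-t>\beta/2$.

(2) Apply Theorem 3.1(2) and (D.1) with $\sigma=M^{1/d}$. They give
$$\mathcal E_N(t,\infty)\ge N^{-(\varrho-1/2)\beta/(\beta-d)}(\log N)^{-C}.$$
Since $\beta>2(s-t)$, we have $(\varrho-1/2)\beta/(\beta-d)<\varrho$. ∎
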